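# A modified Polak-Ribière-Polyak method with nonincreasing damping: convergence condition and worst-case rate under the Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu added a damping term $\mu|g_k^\top d_{k-1}|$ to the denominator of the nonnegative Polak-Ribière-Polyak (PRP) parameter. They proved that the resulting two-term method satisfies $\liminf\|g_k\|=0$ under the Wolfe line search, provided that $\mu>0$ is fixed, the level set is bounded and the gradient is Lipschitz continuous. In this paper, the level set is still bounded, but $\mu$ is replaced by any nonincreasing sequence $\mu_k\ge0$. If $\sum\mu_k=\infty$, the same conclusion holds for every continuously differentiable function, with an explicit iteration bound. If $\sum\mu_k<\infty$, it can fail in every dimension $n\ge6$, even for a Lipschitz gradient. For Lipschitz gradients and $n\ge6$, the worst case of $\min_{k\le N}\|g_k\|$, over a normalized class of problems and all Wolfe step sizes, has the exact order $(1+\mu_1+\cdots+\mu_N)^{-1/4}$. In the same setting, the original method needs $\Theta(\varepsilon^{-3}+\mu^{-1}\varepsilon^{-4})$ iterations to reach $\|g_k\|<\varepsilon$. Matching bounds are also given for Hölder gradients.

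**Keywords:** conjugate gradient method; Wolfe line search; global convergence; worst-case complexity

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathcal R^n, \tag{1}$$

for a continuously differentiable, possibly nonconvex function $f$ with gradient $g$. When $n$ is large, (1) is often solved by a conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots. \tag{2}$$

We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The Polak-Ribière-Polyak (PRP) method [1, 2] takes $d_0=-g_0$ and $d_k=-g_k+\beta_k^{\rm PRP}d_{k-1}$, where $\beta_k^{\rm PRP}=g_k^\top y_{k-1}/\|g_{k-1}\|^2$. Given $0<\rho<\sigma<1$, the Wolfe line search accepts any $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad g_{k+1}^\top d_k\ge\sigma g_k^\top d_k. \tag{3}$$

The strong Wolfe line search asks in addition that

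$$|g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|. \tag{4}$$

Powell [3] showed that the PRP method can cycle on a nonconvex function. Gilbert and Nocedal [4] obtained $\liminf\|g_k\|=0$ for the parameter $\max\{\beta_k^{\rm PRP},0\}$, assuming sufficient descent. Later methods build sufficient descent into the direction. Among them are those of Hager and Zhang [5], Cheng [6], Zhang *et al.* [7] and Narushima *et al.* [8]. Cheng's direction is

$$d_0=-g_0,\qquad d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^\top d_{k-1}}{\|g_k\|^2}g_k\Big),\quad k\ge1, \tag{5}$$

and its analysis uses an Armijo type or a strong Wolfe line search. In order to work with (3) alone, Sun and Liu [9] combined (5) with

$$\beta_k=\frac{\max\{g_k^\top y_{k-1},0\}}{\mu_k|g_k^\top d_{k-1}|+\|g_{k-1}\|^2}, \tag{6}$$

where $\mu_k\equiv\mu>0$. They called this the TMPRP1 method. Their main result [9, Theorem 2.2] states that $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous. It gives no rate and does not decide whether the damping is necessary. The choice of $\mu$ is left open in [9].

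Recently, nonconvex complexity bounds as good as $O(\varepsilon^{-2})$ have been obtained for conjugate gradient methods with additional restart tests [10–12]. Such tests control the angle between $d_k$ and $-g_k$, which (5)-(6) does not do. Das Gupta *et al.* [13] give rates for the PRP method without restarts, for strongly convex functions and exact line searches. On the negative side, Diao [14] constructed a nonconvergent run with an unbounded level set. Lucambio Pérez and Prudente [15] showed that the Wolfe conditions do not suffice for the Fletcher-Reeves and Dai-Yuan methods in vector optimization. We know of no published nonconvex rate for (5)-(6), and of no necessary condition on its damping.

In this paper, we obtain both. Suppose that the level set is bounded and that $\{\mu_k\}$ is nonnegative and nonincreasing.

- If $\sum\mu_k=\infty$, the conclusion of Sun and Liu holds without Lipschitz continuity. It follows from an explicit iteration bound, valid in every dimension (Theorems 2.1 and 2.2).
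- For $n\ge6$ and normalized problem data, this bound has the right order for Lipschitz and Hölder gradients (Theorems 3.1 and 3.3). For a Lipschitz gradient and fixed $\mu$, the order is $\varepsilon^{-3}+\mu^{-1}\varepsilon^{-4}$. The second term disappears under the strong Wolfe line search. It also disappears if $\mu$ is replaced by the adaptive value $\|y_{k-1}\|/\|g_k\|$.
- For $n\ge6$, the condition $\sum\mu_k=\infty$ is necessary, even for Lipschitz gradients (Theorem 3.2). In particular, Cheng's method can fail under (3).

The lower bounds concern the worst step sizes allowed by (3), and not a particular line search routine. Section 2 contains the convergence analysis, Section 3 constructs the worst-case examples, and Section 4 lists some remaining questions.

## 2 The modified PRP method with variable damping

The assumptions of [9] are as follows. Only the first is needed for our convergence results.

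**Assumptions**

(H1) The set $R_0=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(H2) The gradient is Lipschitz continuous, with constant $L$, on an open convex set containing $R_0$.

**Definition 2.1** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself.

By concavity, every modulus satisfies

$$\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t),\quad\forall\lambda,t\ge0. \tag{7}$$

Under (H1), the set $R_0$ is compact. Hence there are positive constants $B,\gamma,\Delta$ and a modulus $\omega$ such that, for all $x,y\in R_0$,

$$\|x-y\|\le B,\quad\|g(x)\|\le\gamma,\quad f(x_0)-f(x)\le\Delta,\quad\|g(x)-g(y)\|\le\omega(\|x-y\|). \tag{8}$$

Indeed, for each integer $i\ge1$, uniform continuity gives $L_i>0$ with $\|g(x)-g(y)\|\le1/i+L_i\|x-y\|$ on $R_0$. We may then take $\omega(t)=t+\inf_i(1/i+L_it)$. Under (H2), we may take $\omega(t)=Lt$.

**TMPRP1$(\mu_k)$ method** (Two-term modified PRP method with variable damping)

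Step 0. Choose $x_0\in\mathcal R^n$ and $0<\rho<\sigma<1$. Put $k:=0$.

Step 1. Stop if $g_k=0$.

Step 2. If $k\ge1$, take $\mu_k\ge0$. Form $d_k$ from (5) and (6), and choose any $\alpha_k>0$ satisfying (3).

Step 3. Update $x_{k+1}$ by (2), increase $k$ by one and return to Step 1.

A *run* is any sequence that the method can generate. We say that a run *converges* if it stops or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

**Remark 2.1** The bracket in (5) is the projection of $d_{k-1}$ onto the orthogonal complement of $g_k$. Also, (6) gives $\mu_k\beta_k|g_k^\top d_{k-1}|\le\|g_k\|\|y_{k-1}\|$. Therefore

$$\begin{gathered}g_k^\top d_k=-\|g_k\|^2,\qquad\|d_k+g_k\|\le\frac{\|g_k\|\|y_{k-1}\|\|d_{k-1}\|}{\|g_{k-1}\|^2},\\ \mu_k\|d_k-\beta_kd_{k-1}\|\le\mu_k\|g_k\|+\|y_{k-1}\|.\end{gathered} \tag{9}$$

In particular, $d_k$ is a descent direction. Since (H1) makes $f$ bounded below, Wolfe step sizes exist.

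From now on, we put

$$u_k=\frac{d_k}{\|d_k\|},\qquad c_k=\frac{\|g_k\|}{\|d_k\|},\qquad\tau_0=1,\qquad\tau_k=\|u_k-u_{k-1}\|\quad(k\ge1).$$

By (9), $c_k\in(0,1]$ is the cosine of the angle between $d_k$ and $-g_k$, and $c_0=1$. The second estimate in the next lemma follows the argument of [4] and [9, Lemma 2.4].

**Lemma 2.1** *Along every run, as long as the gradients involved are nonzero, we have*

$$\frac{c_k}{c_{k+1}}\le\frac{3\|y_k\|}{2(1-\sigma)\|g_k\|}\quad(k\ge0),\qquad\mu_k\tau_k\le2c_k\Big(\mu_k+\frac{\|y_{k-1}\|}{\|g_k\|}\Big)\quad(k\ge1). \tag{10}$$

*Proof* Let $\zeta=\|y_k\|/(c_k\|g_k\|)$. Since $d_{k+1}+g_{k+1}$ is orthogonal to $g_{k+1}$, (9) gives $c_{k+1}^{-2}\le1+\zeta^2$. By (3),

$$(1-\sigma)\|g_k\|^2\le y_k^\top d_k\le\|y_k\|\|d_k\|,$$

that is, $\zeta\ge1-\sigma$. Thus $c_{k+1}^{-1}\le\sqrt2\,\zeta/(1-\sigma)$, which implies the first estimate.

Next, let $b=\beta_k\|d_{k-1}\|/\|d_k\|\ge0$. For unit vectors, $\|u_k-bu_{k-1}\|=\|bu_k-u_{k-1}\|$. Hence

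$$\tau_k\le(1+b)\|u_k-u_{k-1}\|\le2\|u_k-bu_{k-1}\|=\frac{2\|d_k-\beta_kd_{k-1}\|}{\|d_k\|}.$$

The last inequality in (9) now gives the second estimate. □

The following lemma takes the place of the Zoutendijk condition. It bounds the sum of the cosines, instead of the sum of their squares.

**Lemma 2.2** *Suppose that* (H1) *holds and that $\|g_k\|\ge\varepsilon>0$ for $0\le k\le N$. Put*

$$h=\omega^{-1}\Big(\frac{(1-\sigma)\varepsilon}{6}\Big),\qquad Q=\frac{\Delta}{\rho\varepsilon h}. \tag{11}$$

*Then*

$$\sum_{k=0}^{N-1}c_k\frac{\|s_k\|}{h}\le Q,\qquad\sum_{k=0}^{N-1}c_k\le\frac Q3, \tag{12}$$

*and*

$$3hl\le\sum_{k=0}^{l-1}\|s_k\|\le B\sum_{k=0}^{l-1}\tau_k,\quad1\le l\le N. \tag{13}$$

*Proof* By (3), $f(x_k)-f(x_{k+1})\ge\rho\varepsilon c_k\|s_k\|$. Summation gives the first part of (12).

Let $q_k=c_k/c_{k+1}$. From (7), (8) and (10), we obtain, for $k<N$,

$$\|y_k\|\le\frac{(1-\sigma)\varepsilon}{6}\Big(1+\frac{\|s_k\|}h\Big),\qquad q_k\le\frac14\Big(1+\frac{\|s_k\|}h\Big). \tag{14}$$

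We have $c_kq_k=c_k^2/c_{k+1}\ge2c_k-c_{k+1}$ and $c_0=1\ge c_N$. Therefore

$$\sum_{k=0}^{N-1}c_k\le\sum_{k=0}^{N-1}c_kq_k\le\frac14\sum_{k=0}^{N-1}c_k+\frac Q4,$$

which is the second part of (12).

Since $q_0\cdots q_{l-1}=1/c_l\ge1$, the arithmetic-geometric mean inequality gives $\sum_{k<l}q_k\ge l$. Together with (14), this proves the left inequality in (13). The right inequality is a polygonal form of the classical bound of length by diameter and total curvature (see Fáry [16]). It follows from (8) and the identity

$$\sum_{k=0}^{l-1}\|s_k\|=\sum_{k=0}^{l-1}u_k^\top s_k=u_{l-1}^\top(x_l-x_0)-\sum_{k=1}^{l-1}(u_k-u_{k-1})^\top(x_k-x_0).\qquad\square$$

We can now bound the number of iterations.

**Theorem 2.1** *Suppose that* (H1) *holds and that a run satisfies $\|g_k\|\ge\varepsilon>0$ for $0\le k\le N$. Let $h$ be given by* (11).

(a) *If $\{\mu_k\}$ is nonincreasing, then*

$$\sum_{k=1}^N\min\Big\{1,\frac{\mu_k\varepsilon}{\gamma}\Big\}\le\frac{2B\Delta}{3\rho\,\varepsilon h^2}. \tag{15}$$

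(b) *Suppose instead that $\mu_k\ge\|y_{k-1}\|/\|g_k\|$ for all $k$, or that all steps satisfy* (4). *Then $N$ is at most the right-hand side of* (15).

*Proof* (a) Put $\lambda_0=1$ and $\lambda_k=\min\{1,\mu_k\varepsilon/\gamma\}$ for $k\ge1$. We have $\lambda_k\tau_k\le6c_k$. This is clear if $k=0$ or $\mu_k=0$. Otherwise it follows from (10), because $\|y_{k-1}\|/\|g_k\|\le2\gamma/\varepsilon$.

By (13), the partial sums $\sum_{k<l}(B\tau_k-3h)$ are nonnegative for $l\le N$. The weights $\lambda_k$ are nonnegative and nonincreasing, so Abel summation gives $\sum_{k<N}\lambda_k(B\tau_k-3h)\ge0$. Using (12), we get

$$3h\sum_{k=1}^N\lambda_k\le3h\sum_{k=0}^{N-1}\lambda_k\le6B\sum_{k=0}^{N-1}c_k\le2BQ,$$

which is (15).

(b) By (13), it is enough to show that $\sum_{k<N}\tau_k\le2Q$. In the first case, $\mu_k>0$, because (3) forces $y_{k-1}\ne0$. Then (10) gives $\tau_k\le4c_k$, and (12) applies.

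In the second case, let $e=g_k/\|g_k\|$ and $p_k=e^\top u_{k-1}$. By (4), (9) and (14),

$$|p_k|\le c_{k-1}\frac{\|g_{k-1}\|}{\|g_k\|}\le c_{k-1}\Big(1+\frac{\|y_{k-1}\|}{\varepsilon}\Big)\le\frac{c_{k-1}}6\Big(7+\frac{\|s_{k-1}\|}h\Big).$$

The components of $u_{k-1}$ and $u_k$ along $e$ are $p_k$ and $-c_k$. Their components orthogonal to $e$ have lengths $(1-p_k^2)^{1/2}$ and $(1-c_k^2)^{1/2}$, and by (5) the second is a nonnegative multiple of the first. Hence $\tau_k\le2(|p_k|+c_k)$. Now (12) gives $\sum_{k<N}\tau_k\le10Q/9+2Q/3\le2Q$. □

**Theorem 2.2** *Let $f$ be continuously differentiable and let* (H1) *hold. If $\{\mu_k\}$ is nonincreasing and $\sum_k\mu_k=\infty$, then every run of the* TMPRP1$(\mu_k)$ *method converges.*

*Proof* Otherwise, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Then (15) holds for every $N$, although its left-hand side tends to infinity. □

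**Remark 2.2** Theorem 2.2 contains [9, Theorem 2.2]. Under the hypotheses of that result, namely (H1), (H2) and $\mu_k\equiv\mu>0$, inequality (15) becomes

$$N\le\frac{24L^2B\Delta}{\rho(1-\sigma)^2\varepsilon^3}\max\Big\{1,\frac{\gamma}{\mu\varepsilon}\Big\}.$$

**Remark 2.3** Theorems 2.1(a) and 2.2 use only $d_0=-g_0$, $\beta_k\ge0$ and (9). They therefore also hold for the three-term method TMPRP2 of [9], provided that it is restarted with $d_k=-g_k$ whenever $g_k^\top y_{k-1}<0$. Indeed, at the other iterations that method has

$$d_k+g_k=\frac{(d_{k-1}y_{k-1}^\top-y_{k-1}d_{k-1}^\top)g_k}{\mu_k|g_k^\top d_{k-1}|+\|g_{k-1}\|^2}.$$

The matrix in the numerator is skew-symmetric and has norm at most $\|d_{k-1}\|\|y_{k-1}\|$. The coefficient of $y_{k-1}$, multiplied by $\mu_k$, is at most one in absolute value. These facts give (9).

## 3 Worst-case examples

In this section, we construct runs on which (15) is attained up to constants. We fix a modulus $\omega$ with $\omega(1)=1$, a nonincreasing sequence $\mu_k\ge0$ and a number $0<\varepsilon\le\kappa$. Here $\kappa<1$ is an absolute constant, which is taken small enough at finitely many places below. Up to the end of the proof of Theorem 3.1, the constants in $O(\cdot)$ are absolute and do not depend on $\kappa$.

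We now write $h=\omega^{-1}(\varepsilon)$ and $\lambda_k=\min\{1,\mu_k\varepsilon\}$. By (7), $t\le\omega(t)$ on $[0,1]$, so $h\le\varepsilon$. Let $N\in\{0,1,\ldots\}\cup\{\infty\}$ satisfy

$$\sum_{k=1}^N\lambda_k\le\frac{\kappa}{\varepsilon h^2}. \tag{16}$$

Our aim is a run in $\mathcal R^6$ with $\|g_k\|\ge\varepsilon$ for all $k\le N$.

The run travels around a polygon. Along each side, it takes about $1/(4h)$ zigzag steps with gradients of norm $\varepsilon$, and then visits one point with a gradient of norm one. After this large gradient, the method can turn the next corner with a cosine of order $\lambda_k$ or less, so very little decrease of $f$ is required. Four further coordinates keep different laps apart.

Three ingredients are borrowed. The zigzag with halving angles is the orbit used by Diao [14]. Mascarenhas [17] used Whitney extension to build examples of divergence with bounded level sets. The use of a fractal curve along which a function varies without a tangential gradient goes back to Whitney [18].

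We need the Whitney-Glaeser extension theorem in the following form (see [19, 20]).

**Lemma 3.1** *Let $X\subset\mathcal R^n$, $F:X\to\mathcal R$ and $G:X\to\mathcal R^n$. Suppose that, for all $x,x'\in X$ and $r=\|x-x'\|$,*

$$\|G(x)-G(x')\|\le M\omega(r),\qquad|F(x')-F(x)-G(x)^\top(x'-x)|\le Mr\omega(r). \tag{17}$$

*Then there is $\tilde f\in C^1(\mathcal R^n)$ with $\tilde f=F$ and $\nabla\tilde f=G$ on $X$, such that $\|\nabla\tilde f(x)-\nabla\tilde f(y)\|\le C(n)M\omega(\|x-y\|)$ for all $x,y$. The constant $C(n)$ depends only on $n$.*

The next lemma is a special case of Assouad's embedding theorem [21]. We include a proof to fix the dimension and the constants.

**Lemma 3.2** *There is a curve $\Gamma:[0,1]\to\mathcal R^4$ such that*

$$\tfrac1{25}|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le4|s-t|^{1/2},\quad\forall s,t\in[0,1].$$

*Proof* Identify $\mathcal R^4$ with $\mathbb C^2$. Let the two components of $\Gamma(t)$ be the sums of $4^{-l}\exp(\mathrm i16^lt)$ over the even and over the odd integers $l\ge0$. For $s\ne t$, choose an integer $q\ge0$ with $x=16^q|s-t|\in(1/4,4]$. Then $|s-t|^{1/2}=4^{-q}\sqrt x$.

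The increment of the $l$th term has absolute value at most $\min\{4^{l-2q}x,\,2\cdot4^{-l}\}$. Summation gives

$$\|\Gamma(s)-\Gamma(t)\|\le4^{-q}(4x+2)/3\le4\cdot4^{-q}\sqrt x.$$

In the component that contains the $q$th term, the increment has absolute value at least

$$4^{-q}\big(2\sin(x/2)-(x+2)/15\big).$$

The bracket is concave on $[1/4,4]$ and exceeds $0.09$ at both endpoints. It is therefore at least $\sqrt x/25$. □

Formulas (5) and (6) define directions from any sequence of nonzero vectors $g_k$. The following lemma describes one step of this recursion.

**Lemma 3.3** *Let $k\ge1$, $e=g_k/\|g_k\|$ and $p=-g_{k-1}^\top u_{k-1}$. Suppose that $e^\top g_{k-1}\le0$ and $u_{k-1}=\sin\psi\,e+\cos\psi\,e'$, where $0\le\psi<\pi/2$ and $e'$ is a unit vector orthogonal to $e$. Then $\beta_k>0$ and $u_k=-\sin\vartheta\,e+\cos\vartheta\,e'$, where $\vartheta\in(0,\pi/2)$ is given by*

$$\tan\vartheta=\frac{p+\mu_k\|g_k\|\sin\psi}{(\|g_k\|-e^\top g_{k-1})\cos\psi}.$$

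*Proof* By (9), $\|g_{k-1}\|^2=p\|d_{k-1}\|$, so $p>0$. Hence (6) gives

$$\beta_k\|d_{k-1}\|=\frac{\|g_k\|(\|g_k\|-e^\top g_{k-1})}{p+\mu_k\|g_k\|\sin\psi}>0.$$

By (5), $d_k=-\|g_k\|e+\beta_k\|d_{k-1}\|\cos\psi\,e'=\|g_k\|(-e+\cot\vartheta\,e')$. □

We now place the corners of the path. Let $m$ be the largest odd integer not exceeding $1/(4h)$. For small $\kappa$, we have $m\ge\max\{5,1/(8h)\}$ and $2^{2-m}\le h$. We divide the indices into blocks by writing

$$k=j(m+1)+i,\qquad0\le i\le m,\quad0\le j\le J=\lfloor N/(m+1)\rfloor.$$

If $N=\infty$, then $j$ ranges over all nonnegative integers. Put $P=10^6$ and

$$\theta_0=1,\quad\theta_j=\max\{2^{-1/P}\theta_{j-1},\lambda_{j(m+1)}\},\quad\delta_j=\varepsilon h\theta_j,\quad t_j=\sum_{l<j}\delta_l.$$

Since $\{\lambda_k\}$ is nonincreasing, we have

$$2^{-1/P}\delta_{j-1}\le\delta_j\le\delta_{j-1}\le\varepsilon h \tag{18}$$

and $\sum_{j=1}^J\lambda_{j(m+1)}\le8h\sum_{k=1}^N\lambda_k$. Sum the inequalities $\theta_j\le2^{-1/P}\theta_{j-1}+\lambda_{j(m+1)}$, and use $1-2^{-1/P}\ge1/(2P)$ and (16). This gives

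$$\sum_{j=0}^J\delta_j\le2P(\varepsilon h+8\kappa)\le1.$$

Thus all $t_j$ lie in $[0,1]$.

Write $\mathcal R^6=\mathcal R^2\times\mathcal R^4$ and identify $\mathcal R^2$ with the first factor. Let $z_j\in\mathcal R^2$ be the consecutive vertices of a regular $P$-gon with unit sides, indexed periodically. Let $E_j=z_{j+1}-z_j$, and let $v_j\in\mathcal R^2$ be the outward unit normal of this side. With $\phi=2\pi/P$, we have $E_{j-1}=\cos\phi\,E_j+\sin\phi\,v_j$. Define

$$V_j=(z_j,\Gamma(t_j)),\qquad W_j=V_{j+1}-V_j,\qquad U_j=W_j/\|W_j\|.$$

Then $U_j^\top v_j=0$. By Lemma 3.2, $1\le\|W_j\|\le2$ and $U_j=E_j+O(\sqrt{\delta_j})$.

Next, we describe block $j$ in terms of a parameter $a\in[0,\pi/4]$. The dependence of the quantities below on $j$ is not displayed. Let

$$a_i=2^{1-i}a\quad(1\le i<m),\qquad a_m=\arctan\frac{\varepsilon\sin a_{m-1}}{1+\varepsilon\cos a_{m-1}}.$$

Set $b_m=0$ and $b_{i-1}=a_i-b_i$ for $i=m,\ldots,1$. We have $a_m\le\varepsilon a_{m-1}$, so $a_{i+1}\le a_i/2$ for $1\le i<m$. Backward induction and $2^{2-m}\le h$ give

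$$\tfrac12a_{i+1}\le b_i\le a_{i+1}\quad(0\le i<m),\qquad a_{m-1}\le ha,\qquad a_m\le\varepsilon ha. \tag{19}$$

In particular, $b_i\le b_{i-1}$. Put $\varepsilon_i=\varepsilon$ for $0\le i<m$ and $\varepsilon_m=1$, and define

$$w_i=\cos b_i\,U_j-(-1)^i\sin b_i\,v_j,\qquad w_i^\perp=(-1)^i\sin b_i\,U_j+\cos b_i\,v_j\qquad(0\le i\le m),$$

$$G_i=(-1)^i\varepsilon_iw_{i-1}^\perp\qquad(1\le i\le m).$$

Then $w_m=U_j$. Since $b_{i-1}+b_i=a_i$, we also have

$$w_i=\cos a_i\,w_{i-1}-\sin a_i\,G_i/\varepsilon_i,\qquad G_i^\top w_i=-\varepsilon_i\sin a_i\qquad(1\le i\le m). \tag{20}$$

The next lemma joins the blocks.

**Lemma 3.4** *In each block $j$, one can choose $a\in(0,\pi/4]$, $a_0\in(0,\pi/2]$ and a vector $G_0$ of norm $\varepsilon$ with*

$$a\le a_0\le3\theta_j,\qquad G_0^\top w_0=-\varepsilon\sin a_0,\qquad G_0=\varepsilon v_j+O\big(\varepsilon\theta_j+\sqrt{\delta_j}\big), \tag{21}$$

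*such that the following holds. If $g_k=G_i$ for $k=j(m+1)+i$, then* (5) *and* (6) *produce $u_k=w_i$. Moreover, $\beta_k>0$ and $g_k^\top d_{k-1}\ge0$ for $k\ge1$.*

*Proof* We look for $G_0$ in the form

$$G_0=\varepsilon e_0,\qquad e_0=-\sin a_0\,w_0+\cos a_0\,\bar v,$$

where $\bar v$ is a unit vector with $\bar v^\top w_0=0$ and $\bar v^\top w_0^\perp\ge0$. The argument has two steps.

Step I. The interior of a block. Suppose that the direction at $i=0$ is $w_0$. For $i=1,\ldots,m$, we apply Lemma 3.3 with $e=G_i/\varepsilon_i$, $e'=w_{i-1}$ and $\psi=0$. By (20), the new direction is $w_i$ if $\vartheta=a_i$. For $i=1$, this is the equation

$$\tan a=\frac{\sin a_0}{1+\cos a_0\,\bar v^\top w_0^\perp}. \tag{22}$$

For $i\ge2$, we have $p=\varepsilon\sin a_{i-1}$ and $e^\top G_{i-1}=-\varepsilon\cos a_{i-1}$. Hence

$$\tan\vartheta=\frac{\varepsilon\sin a_{i-1}}{\varepsilon_i+\varepsilon\cos a_{i-1}}=\tan a_i,$$

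by the half-angle formula if $i<m$, and by definition if $i=m$.

It remains to secure (21), (22) and the direction $w_0$ at $i=0$. In block $0$, all of these hold with $a_0=\pi/2$, $a=\pi/4$ and $\bar v=w_0^\perp$, because then $d_0=-G_0=\varepsilon w_0$.

Step II. A corner. Let $j\ge1$ and $k=j(m+1)$, and suppose that the earlier blocks have been chosen. Then $u_{k-1}=U_{j-1}$. Since $m$ is odd, (18)-(21) for block $j-1$ give

$$\|g_{k-1}+v_{j-1}\|\le\varepsilon,\qquad0<p:=-g_{k-1}^\top u_{k-1}\le3\varepsilon h\theta_{j-1}\le\varepsilon\theta_j.$$

Let $(a_0,a)$ vary in the rectangle $K=[0,6\phi]\times[0,4\phi]$. Define the angle $\chi\in(0,\pi)$ and the unit vector $\bar v\perp w_0$ by

$$U_{j-1}=\cos\chi\,w_0+\sin\chi\,\bar v.$$

If $U_{j-1}$ and $U_j$ were replaced by $E_{j-1}$ and $E_j$, we would have $\chi=\phi+b_0\in[\phi,5\phi]$ and $\bar v=w_0^\perp$. The angle and the normal vector are Lipschitz functions of the two unit vectors while the angle stays away from $0$ and $\pi$. So $\chi$ and $\bar v$ are well defined and continuous in $a$, and

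$$\chi=\phi+b_0+O(\sqrt{\delta_j}),\qquad\bar v=w_0^\perp+O(\sqrt{\delta_j}),\qquad\|e_0-v_j\|\le a_0+b_0+O(\sqrt{\delta_j}). \tag{23}$$

Recall that $\sqrt{\delta_j}\le\varepsilon\le\kappa$ and $b_0\le a$. For small $\kappa$, it follows that, throughout $K$,

$$\phi/2\le\chi\le6\phi,\quad\cos a_0\,\bar v^\top w_0^\perp\ge\tfrac12,\quad\|e_0-v_j\|\le11\phi,\quad\|g_{k-1}+v_j\|\le2\phi.$$

In particular, $e_0^\top g_{k-1}<0$ and $D:=(\varepsilon-e_0^\top g_{k-1})\cos(\chi-a_0)\ge1/2$.

Consider the continuous map $(a_0,a)\mapsto(a_0',a')$ given by

$$a_0'=\min\Big\{\chi,\ \arctan\frac{p+\mu_k\varepsilon|\sin(\chi-a_0)|}{D}\Big\},\qquad a'=\arctan\frac{\sin a_0}{1+\cos a_0\,\bar v^\top w_0^\perp}.$$

We have $0<a_0'\le6\phi$ and $0\le a'\le2a_0/3$, so $K$ is mapped into itself. By Brouwer's theorem, the map has a fixed point, which we take as our choice. It satisfies (22) and $0<a\le a_0\le\chi$.

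If $a_0=\chi$, then $\phi/2\le\chi\le2p\le2\varepsilon$, which is false for small $\kappa$. Hence $a_0<\chi$, and therefore

$$\tan a_0=\frac{p+\mu_k\varepsilon\sin(\chi-a_0)}{D}. \tag{24}$$

Let $e'=\cos a_0\,w_0+\sin a_0\,\bar v$ and $\psi=\chi-a_0>0$. Then $u_{k-1}=\sin\psi\,e_0+\cos\psi\,e'$, so $g_k^\top d_{k-1}>0$. By Lemma 3.3 and (24), $\beta_k>0$ and

$$u_k=-\sin a_0\,e_0+\cos a_0\,e'=w_0.$$

Finally,

$$a_0\le\min\{6\phi,\,2p+2\mu_k\varepsilon\}\le2p+2\lambda_k\le3\theta_j.$$

Together with (23), this proves (21). □

From now on, $g_k$ denotes the vectors supplied by Lemma 3.4. For $k=j(m+1)+i$, they satisfy

$$g_k=(-1)^i\varepsilon_iv_j+O\big(\omega(\sqrt{\delta_j})\big). \tag{25}$$

Indeed, by (19) and (21), the error is $O(\varepsilon\theta_j+\sqrt{\delta_j})$ for every $i$. We have $\sqrt{\delta_j}\le\omega(\sqrt{\delta_j})$. Also, $\varepsilon\theta_j\le\omega(h\theta_j)\le\omega(\sqrt{\delta_j})$, by (7) and $h\theta_j\le\varepsilon$.

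To place the iterates, put $A_i=ih$ for $0\le i\le m-2$ and $A_{m-1}=1/2$. Define the sets

$$I_0=\{0\},\quad I_1=[h/6,h/2],\quad I_i=\Big[A_{i-1},\frac{A_{i-1}+A_i}2\Big]\ \ (2\le i<m),\quad I_m=\{1/2\}.$$

They do not depend on $j$ and are arranged in increasing order. Their mutual distances are at least $h/6$. Since $A_{m-2}\le1/4$, the distance from $I_m$ to the others is at least $1/8$.

**Lemma 3.5** *There are points $x_k$ and values $F_k$, for $k=j(m+1)+i$, with the following properties.*

(a) *We have $x_k=V_j+\xi_iW_j+\eta_i\|W_j\|v_j$, where $\xi_i\in I_i$, $\eta_i=O(h\theta_j)$ and $\eta_m=0$.*

(b) *Each step $s_k=x_{k+1}-x_k$ is a positive multiple of $u_k$.*

(c) *We have $F_{k+1}\le F_k+g_k^\top s_k$ and $-C_1t_{j+1}\le F_k\le-C_1t_j$, where $C_1$ is an absolute constant. Also, $F_0=0$.*

*Proof* Fix a block. In the $(\xi,\eta)$ plane, for $0\le i<m$, let $\ell_i$ be the line through $(A_i,0)$ with slope $(-1)^{i+1}\tan b_i$. Let $\ell_m$ be the $\xi$-axis. Put $(\xi_0,\eta_0)=(0,0)$ and $(\xi_{m+1},\eta_{m+1})=(1,0)$. For $1\le i\le m$, let $(\xi_i,\eta_i)$ be the intersection of $\ell_{i-1}$ and $\ell_i$. Then $(\xi_m,\eta_m)=(1/2,0)$, and for $1\le i<m$,

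$$\xi_i=A_{i-1}+(A_i-A_{i-1})\frac{\tan b_i}{\tan b_{i-1}+\tan b_i},\qquad|\eta_i|\le(A_i-A_{i-1})\tan b_i.$$

The fraction lies in $(0,1/2]$, because $0<b_i\le b_{i-1}$. For $i=1$, it equals $\sin b_1\cos b_0/\sin a$. This is at least $\frac14\cos(\pi/4)>1/6$, because $b_1\ge a/4$. Hence $\xi_i\in I_i$. By (19) and (21), $\eta_i=O(ha)=O(h\theta_j)$, including the case $i=m-1$.

Define $x_k$ by the formula in (a). For $i=m+1$, the same formula gives $V_{j+1}$, the first point of the next block. The points with indices $i$ and $i+1$ lie on $\ell_i$, and $\xi_i<\xi_{i+1}$. This proves (b).

The steps have length $O(h)$ for $i\le m-3$, and length $O(1)$ for the last three indices. By (19)-(21), the sum over the block satisfies

$$\sum_{i=0}^m|g_k^\top s_k|=O\big(\varepsilon h(a_0+2a)+\varepsilon(a_{m-2}+a_{m-1})+a_m\big)=O(\delta_j).$$

Choose $C_1$ so that this sum is at most $C_1\delta_j$. Put $F_k=-C_1t_j$ at $i=0$, and $F_{k+1}=F_k+g_k^\top s_k$ for $0\le i<m$. Since $g_k^\top s_k<0$ and $t_{j+1}=t_j+\delta_j$, property (c) follows, also at the passage to the next block. □

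**Lemma 3.6** *The points $x_k$ are distinct. The data $F(x_k)=F_k$ and $G(x_k)=g_k$ satisfy* (17) *with an absolute constant $M$.*

*Proof* Take distinct indices $k=j(m+1)+i$ and $k'=j'(m+1)+i'$ with $j\le j'$, and let $r=\|x_k-x_{k'}\|$. All points lie in a ball of absolute radius, so $r=O(\omega(r))$.

We first compare the values. Suppose that $j'\ge j+P$, and let $T=t_{j'}-t_j$. By (18), $T\ge P\delta_j/2$. The last four coordinates of $x_k$ and $x_{k'}$ are within $4\sqrt{\delta_j}$ of $\Gamma(t_j)$ and $\Gamma(t_{j'})$, respectively. Lemma 3.2 gives

$$r\ge\sqrt T/25-8\sqrt{\delta_j}\ge\sqrt T/50>0.$$

By Lemma 3.5(c), it follows that

$$\delta_{j'}\le\delta_j=O(r^2),\qquad|F_k-F_{k'}|=O(r^2)\qquad\text{if }j'\ge j+P. \tag{26}$$

If $j'<j+P$, then $|F_k-F_{k'}|\le C_1P\delta_j=O(\varepsilon h)$. We now distinguish two cases.

Case I. Either $j\not\equiv j'\pmod P$ or $i\ne i'$. The projection of $x_k$ onto $\mathcal R^2$ is within $O(h)$ of the half-side $[z_j,z_j+E_j/2]$. The $P$ half-sides are disjoint compact sets. So, if $j\not\equiv j'$ and $\kappa$ is small, $r$ is bounded below by a positive absolute constant.

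If $j\equiv j'$, projection onto $E_j$ gives $r\ge\operatorname{dist}(I_i,I_{i'})$. Thus $r\ge h/6$, and $r\ge1/8$ if $i$ or $i'$ equals $m$. Since $\omega(h)=\varepsilon$, in each situation (7) yields

$$\|g_k\|+\|g_{k'}\|=O(\omega(r)),\qquad|F_k-F_{k'}|=O(r^2+\varepsilon h)=O(r\omega(r)).$$

These estimates imply (17), in either order of the two points.

Case II. We have $j\equiv j'\pmod P$ and $i=i'$. Then $j'\ge j+P$, $z_j=z_{j'}$ and $v_j=v_{j'}$. By (25) and (26), both $g_k$ and $g_{k'}$ equal $(-1)^i\varepsilon_iv_j+O(\omega(r))$. This gives the first inequality in (17).

Lemma 3.5(a) gives

$$\varepsilon_i|v_j^\top(x_k-x_{k'})|=O(\delta_j)=O(r^2),$$

where for $i=m$ we use $\eta_m=0$. Hence both $g_k^\top(x_k-x_{k'})$ and $g_{k'}^\top(x_k-x_{k'})$ are $O(r\omega(r))$. Together with (26), this gives the second inequality in (17). □

These lemmas yield the converse of Theorem 2.1(a).

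**Theorem 3.1** *There are absolute constants $\kappa\in(0,1)$ and $C_0\ge1$ with the following property. Let $n\ge6$, let $\omega$ be a modulus with $\omega(1)=1$, and let $\mu_k\ge0$ be nonincreasing. Let $0<\varepsilon\le\kappa$ and $N\le\infty$ satisfy*

$$\sum_{k=1}^N\min\{1,\mu_k\varepsilon\}\le\frac{\kappa}{\varepsilon\,[\omega^{-1}(\varepsilon)]^2}.$$

*Then there are $f\in C^1(\mathcal R^n)$ and $x_0$ satisfying* (H1) *and* (8), *with $B=\gamma=\Delta=C_0$ and modulus $C_0\omega$, such that for all $0<\rho<\sigma<1$ some run has $\|g_k\|\ge\varepsilon$ for every $k\le N$. If $\omega(t)=t$, the gradient of $f$ is Lipschitz continuous on $\mathcal R^n$.*

*Proof* First let $n=6$. Lemmas 3.1 and 3.6 give a function $\tilde f$ that interpolates the data, and whose gradient has modulus $O(\omega)$. We have $\tilde f(x_0)=0$, $\|\nabla\tilde f(x_0)\|\le1$ and $\omega(t)\le1+t$. Hence $|\tilde f(x)|\le C_2(1+\|x-x_0\|^2)$ for an absolute constant $C_2$.

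Choose an absolute constant $R\ge1$ with $\|x_k-x_0\|\le R$ for all $k$, and set

$$f(x)=\tilde f(x)+9C_2\big(\max\{\|x-x_0\|-R,0\}\big)^2.$$

The added term has a Lipschitz gradient, and it vanishes together with its gradient at every $x_k$. Moreover, $f(x)>0=f(x_0)$ if $\|x-x_0\|\ge2R$. So $R_0$ lies in the ball of radius $2R$ about $x_0$, where (8) holds with the stated constants. For $n>6$, we add half the sum of the squares of the extra variables and start these variables at zero.

Take $\alpha_k=\|s_k\|/\|d_k\|$. By Lemmas 3.4 and 3.5, the iteration (2), (5), (6) generates the points $x_k$, and

$$f(x_{k+1})\le f(x_k)+\alpha_kg_k^\top d_k,\qquad g_{k+1}^\top d_k\ge0.$$

Since $g_k^\top d_k<0$, these inequalities imply (3) for all $0<\rho<\sigma<1$. The blocks cover all indices $k\le N$, and $\|g_k\|\in\{\varepsilon,1\}$ on them. If $N$ is finite, the run is continued with arbitrary Wolfe steps. □

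The first consequence is that the condition in Theorem 2.2 is necessary.

**Theorem 3.2** *Let $n\ge6$ and $0<\rho<\sigma<1$, and let $\mu_k\ge0$ be nonincreasing. The following statements are equivalent.*

(a) $\sum_k\mu_k=\infty$.

(b) *Every run converges whenever $f\in C^1(\mathcal R^n)$ and* (H1) *holds.*

(c) *Every run converges whenever $f\in C^1(\mathcal R^n)$ and both* (H1) *and* (H2) *hold.*

*Proof* By Theorem 2.2, (a) implies (b), and clearly (b) implies (c). If $\sum\mu_k<\infty$, choose $\varepsilon\in(0,\kappa]$ with $\varepsilon^4\sum\mu_k\le\kappa$. Theorem 3.1, with $\omega(t)=t$ and $N=\infty$, shows that (c) fails. □

The second consequence is the exact worst-case rate. For $0<\nu\le1$, let $\mathcal F_\nu$ be the class of pairs $(f,x_0)$ that satisfy (H1) and (8) with $B=\gamma=\Delta=C_0$ and modulus $C_0t^\nu$. The Lipschitz case is $\nu=1$. Taking suprema over $\mathcal F_\nu$ and over all runs, we define

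$$\mathcal E(N)=\sup\,\min_{k\le N}\|g_k\|,\qquad\mathcal N(\varepsilon)=\sup\,\inf\{k\mid\|g_k\|<\varepsilon\}.$$

**Theorem 3.3** *Let $n\ge6$, $0<\rho<\sigma<1$, $0<\nu\le1$ and $0<\varepsilon\le\kappa$.*

(a) *If $\mu_k\ge0$ is nonincreasing, then $\mathcal E(N)=\Theta\big((1+\mu_1+\cdots+\mu_N)^{-\nu/(2+2\nu)}\big)$.*

(b) *If $\mu_k\equiv\mu>0$, then $\mathcal N(\varepsilon)=\Theta\big(\varepsilon^{-1-2/\nu}+\mu^{-1}\varepsilon^{-2-2/\nu}\big)$.*

(c) *If $\mu_k=\|y_{k-1}\|/\|g_k\|$, then $\mathcal N(\varepsilon)=\Theta\big(\varepsilon^{-1-2/\nu}\big)$.*

*The constants depend only on $\rho$, $\sigma$ and $\nu$, and in* (a) *also on $\max\{1,\mu_1\}$.*

*Proof* On $\mathcal F_\nu$, the right-hand side of (15) is a constant multiple of $\varepsilon^{-1-2/\nu}$. For the lower bounds, we use $\omega(t)=t^\nu$.

(a) Let $S=\mu_1+\cdots+\mu_N$, and consider a run with $\bar\varepsilon=\min_{k\le N}\|g_k\|>0$. Since $\bar\varepsilon\le C_0$, the left-hand side of (15) at accuracy $\bar\varepsilon$ is at least $S\bar\varepsilon/(C_0\max\{1,\mu_1\})$. Hence $(1+S)\bar\varepsilon^{\,2+2/\nu}$ is bounded, which is the upper estimate. For the lower estimate, apply Theorem 3.1 at accuracy $\kappa(1+S)^{-\nu/(2+2\nu)}$.

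(b) The upper estimate follows from (15). For the lower estimate, apply Theorem 3.1 with $N=\lfloor\kappa\varepsilon^{-1-2/\nu}/\min\{1,\mu\varepsilon\}\rfloor$. It gives $\mathcal N(\varepsilon)\ge N+1$.

(c) The upper estimate follows from Theorem 2.1(b). For the lower estimate, carry out the construction with $\lambda_k\equiv1$ and $N=\lfloor\kappa\varepsilon^{-1-2/\nu}\rfloor$, so that $\theta_j\equiv1$. The value of $\mu_k$ then matters only in Step II of Lemma 3.4. There, $\mu_k=\|\varepsilon e_0-g_{k-1}\|/\varepsilon$ is continuous in $(a_0,a)$, so Brouwer's theorem still applies. The bound $a_0\le3\theta_j$ holds because $a_0\le6\phi$. The rest of the construction is unchanged. □

**Remark 3.1** In these examples, $\beta_k>0$ at every constructed step, so the truncation in (6) is never active. Taking $\mu_k\equiv0$, we see that Cheng's method can fail under (H1), (H2) and (3), with or without truncation. Thus the damping, whose role in the proof is noted in [9, Remark 2.5], is needed for the result itself.

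**Remark 3.2** Monotonicity cannot simply be omitted from Theorem 2.2. In the examples, $g_k^\top d_{k-1}=0$ unless $k$ is a multiple of the even number $m+1$. The nonconvergent run for $\mu_k\equiv0$ is therefore also a run for the sequence with $\mu_k=1$ at odd $k$ and $\mu_k=0$ at even $k$.

## 4 Conclusion

On bounded level sets, the convergence theorem of Sun and Liu extends to all continuously differentiable functions and to all nonincreasing damping sequences with a divergent sum. It also comes with an explicit iteration bound. For $n\ge6$, the divergence condition is necessary, and the bound has the exact worst-case order for Lipschitz and Hölder gradients.

These results give a worst-case answer to the question of how to choose $\mu$. A fixed value costs a factor of order $1+1/(\mu\varepsilon)$, which the choice $\mu_k=\|y_{k-1}\|/\|g_k\|$ avoids. We have not tested this choice numerically. Lower bounds in dimensions two to five, and for particular line search routines, are not settled here. Neither is an exact convergence condition for sequences that are not monotone.
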